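# When Can One Imputed Data Set Serve Every Analysis? A Dimension Threshold under Item Nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation is meant to produce a data set that others can analyze as they please. Kernel ridge regression imputation estimates a mean efficiently with any number $d$ of covariates, but its donor weights take both signs. We ask whether a completed data set can be equally efficient for every bounded analysis. When the conditional density of the missing items is smooth in the covariates, this is possible if and only if $d\le4$, and one imputed value per nonrespondent then suffices. For $d\ge5$, no single, multiple or fractional imputation is even $\sqrt n$-consistent for every analysis. For analyses that are Hölder of order $\beta\le1$ in $q$ missing items, the optimal exponent of convergence is $\min(1/2,\ 2/d+\beta/q)$, and one rule attains it for all $\beta$.

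## 1 Introduction

The person who fills in missing values seldom knows how the data will be analyzed. It is therefore desirable that one completed data set give a good estimate of every population mean $E\{\phi(X,Y)\}$. Multiple imputation (Rubin, 1987) and fractional imputation (Kim and Fuller, 2004) pursue this aim by storing several values for each nonrespondent. With finitely many independent draws, some efficiency is lost (Wang and Robins, 1998). Chen, Rao and Sitter (2000), Chauvet, Deville and Haziza (2011) and Hasler and Tillé (2016) reduce or remove the imputation variance for prescribed totals by adjusting or balancing the draws.

For one mean, nonparametric regression imputation is well understood. Cheng (1994) used kernel smoothing. Wang and Kim (2021) proposed kernel ridge regression (KRR) in order to accommodate more covariates. Efficiency of the KRR estimator of a mean was proved by Hirshberg, Maleki and Zubizarreta (2019); see Han and Ding (2026) for series regression. Imputing a conditional mean, however, distorts the distribution of $Y$. One can instead read the regression weights as fractional weights on donors, but some of them are negative.

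Nonparametric donor methods for general $\phi$ meet a difficulty near four covariates. Wang and Chen (2009) draw a diverging number of donors from kernel weights. For $d\ge4$ they need higher-order kernels, and they suggest setting the resulting negative weights to zero. Portier, Truquet and Yamane (2024) draw one nearest-neighbor donor. Extending the bias calculation of Abadie and Imbens (2006), Viel, Truquet and Yamane (2025) show that this estimator is $\sqrt n$-consistent for $d\le4$, and that matching with a diverging number of neighbors is efficient for $d\le3$. These results concern particular estimators. They leave open whether a better method, perhaps one guided by KRR, removes the restriction on $d$.

We show that no method does. For $d\ge5$, every imputation rule fails to be $\sqrt n$-consistent for some fixed distribution and some fixed analysis. This happens even under completely random nonresponse, where deleting the incomplete cases is $\sqrt n$-consistent. Conversely, we construct from KRR a single imputation that is efficient for every bounded analysis when $d\le4$, including the critical case $d=4$, and has the optimal exponent when $d\ge5$. It needs more smoothness of the outcome distribution in $x$ than the nearest-neighbor results, but none of the covariate density or the propensity score. We know of no earlier lower bound of this kind for arbitrary imputation rules.

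Section 2 states the problem and the method, and Section 3 gives the theorems. Section 4 applies them to familiar analyses, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Proposed Method

Let $(x_i,y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)$. The covariate $X\in\mathcal X=[0,1]^d$ is always recorded, and $Y\in\mathcal Y=[0,1)^q$ is recorded when $\delta=1$. We assume missingness at random: $P(\delta=1\mid X,Y)=\pi(X)$. Unless limits are displayed, the index $i$ runs over respondents and $j$ over nonrespondents. The *design* is the collection of all covariates and response indicators.

An *analysis* is a bounded measurable function $\phi(x,y)$, with target $\theta(\phi)=E\{\phi(X,Y)\}$. Put $m_\phi(x)=E\{\phi(X,Y)\mid X=x\}$ and
$$
\tilde\theta(\phi)=\frac1n\sum_{i=1}^n\eta_i,\qquad \eta_i=m_\phi(x_i)+\frac{\delta_i}{\pi(x_i)}\{\phi(x_i,y_i)-m_\phi(x_i)\}.\tag{1}
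$$
The variance $\sigma_\phi^2$ of $\eta_i$ is the semiparametric bound (Robins, Rotnitzky and Zhao, 1994). We call an estimator *efficient* if it equals $\tilde\theta(\phi)+o_p(n^{-1/2})$.

An *imputation rule* assigns a probability measure $G_j$ on $\mathcal Y$ to each nonrespondent. It may use all observed data and independent random numbers, but not $\phi$. The analyst computes
$$
\hat\theta_G(\phi)=\frac1n\Big\{\sum_i\phi(x_i,y_i)+\sum_j\int\phi(x_j,y)\,G_j(dy)\Big\}.\tag{2}
$$
This covers single imputation, multiple imputation, and fractional imputation with nonnegative weights.

Let $\mathcal H=W_2^\ell(\mathcal X)$ be the Sobolev space of order $\ell$, with any Hilbert norm equivalent to the usual one. Writing the penalty as $\lambda=nh^{2\ell}$, define the KRR weights $L_i^h$ by
$$
\sum_i z_iL_i^h=\arg\min_{f\in\mathcal H}\Big[\sum_i\{z_i-f(x_i)\}^2+nh^{2\ell}\|f\|_{\mathcal H}^2\Big].\tag{3}
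$$
With $h_*=n^{-1/(d+1)}$, set
$$
\hat\theta_K(\phi)=\frac1n\Big\{\sum_i\phi(x_i,y_i)+\sum_j\sum_iL_i^{h_*}(x_j)\phi(x_j,y_i)\Big\}.\tag{4}
$$
For $\phi(x,y)=y$, this is the estimator of Wang and Kim (2021) with a different penalty. Because its weights are signed, it does not come from an imputation rule. We now build a rule that imitates it.

Let $\mathcal B_k$ be the partition of $\mathcal Y$ into $2^k$ congruent boxes obtained by $k$ rounds of bisection, cycling through the coordinates. Let $P_k$ average a function of $y$ over these boxes. Put $D_k=P_k-P_{k-1}$, and write $D_k(y,y')$ for its integral kernel.

**Step 1 (pilot density).** Define $\bar k$ by $2^{\bar k}\le n/\log^2n<2^{\bar k+1}$. With $h_k=(2^k\log n/n)^{1/(d+5)}$, let
$$
\hat p(y\mid x)=1+\sum_{k=1}^{\bar k}\sum_iL_i^{h_k}(x)D_k(y,y_i).
$$
This function integrates to one in $y$.

**Step 2 (two candidates).** Carry out this step twice, first with the odd-numbered respondents as eligible donors and then with the even-numbered ones.

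Consider the $2^d$ axis-parallel cubes of side $t$ that have $x_j$ as a vertex. Let $R_j\le1/2$ be the smallest positive multiple $t$ of $n^{-1/d}$ for which each such cube lying in $\mathcal X$ contains an eligible donor. Choose one donor from each of these cubes.

If all $2^d$ cubes lie in $\mathcal X$, no hyperplane strictly separates $x_j$ from the chosen donors. We can then take convex weights $W_{ji}$ on them with $\sum_iW_{ji}x_i=x_j$, and we put $b_j=R_j^2$. Otherwise take equal weights and put $b_j=R_j$. These choices depend only on the design.

With $[y]$ denoting a point mass, define
$$
\hat Q_j=\hat p(\cdot\mid x_j)+(1-\hat\Lambda b_j)\sum_iW_{ji}\big\{[y_i]-\hat p(\cdot\mid x_i)\big\},\tag{5}
$$
where $\hat\Lambda\ge0$ is the smallest number that makes every $\hat Q_j$ a nonnegative measure. Each $\hat Q_j$ has mass one. Draw independently from these measures, and call the two resulting candidates $y_j^+$ and $y_j^-$.

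**Step 3 (selection).** Let $J$ be the power of two with $J\le\log n<2J$. Let $\mathcal A$ and $\mathcal B$ be the partitions of $\mathcal X$ and $\mathcal Y$ into $J$ boxes by cyclic bisection. Define
$$
\Delta(\phi)=\sum_j\Big[\sum_iL_i^{h_*}(x_j)\phi(x_j,y_i)-\tfrac12\{\phi(x_j,y_j^+)+\phi(x_j,y_j^-)\}\Big]
$$
and $\Delta_{AB}=\Delta(1_{A\times B})$. For $A\in\mathcal A$ and $B,B'\in\mathcal B$, the stratum $\tau=(A,B,B')$ consists of the $N_\tau$ nonrespondents with $(x_j,y_j^+,y_j^-)\in A\times B\times B'$. Independently in each stratum, take a simple random sample without replacement of size
$$
\lfloor N_\tau/2+\Delta_{AB}/J\rfloor .
$$
Impute $y_j^+$ for the sampled units and $y_j^-$ for the others.

If a step cannot be carried out, impute an arbitrary value. We show that this has probability tending to zero. Let $\hat\theta_I(\phi)$ be the sample mean of $\phi$ in the completed data set.

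Formula (5) applies the bias correction of Abadie and Imbens (2011) to distributions. The factor $1-\hat\Lambda b_j$ frees just enough mass to keep the corrected measure nonnegative. Step 3 is a form of balanced imputation, with KRR supplying the target totals. We have two goals:

1. To determine for which analyses $\hat\theta_I(\phi)$ is efficient.
2. To decide whether another imputation rule can do better.

## 3 Main Theory

We use three assumptions.

**[A1]** The density of $X$ is bounded away from zero and infinity on $\mathcal X$.

**[A2]** The propensity score $\pi$ is bounded away from zero and one.

**[A3]** The conditional density $p(y\mid x)$ of $Y$ is bounded away from zero, and $\sup_y\|p(y\mid\cdot)\|_{\mathcal H}<\infty$, where $\ell>d/2+2$ is an integer.

The first two assumptions involve no smoothness. The third is a distributional version of the usual condition that the regression function lies in $\mathcal H$. It imposes no smoothness in $y$.

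We first record that signed weights meet no restriction on the dimension. This is a variant of the known efficiency result for a mean.

**Proposition 1.** *Under [A1]–[A3], $\hat\theta_K(\phi)$ is efficient for every analysis $\phi$.*

Define
$$
e_k(\phi)=\sup_x\|\phi(x,\cdot)-P_k\phi(x,\cdot)\|_{L^2(\mathcal Y)}.
$$
For $\beta>0$, call $\phi$ *$\beta$-regular* if $e_k(\phi)=O(2^{-k\beta/q})$. Call a function *$\beta$-Hölder* if its Hölder norm of order $\beta$ in $y$ is bounded uniformly in $x$. Order zero means bounded, and order one means Lipschitz. For $0<\beta\le1$, every $\beta$-Hölder analysis is $\beta$-regular.

**Theorem 1.** *Under [A1]–[A3], every analysis $\phi$ satisfies*
$$
\hat\theta_I(\phi)-\tilde\theta(\phi)=o_p\big(n^{-1/2}+n^{-2/d}\big).\tag{6}
$$
*If $\phi$ is $\beta$-regular, then*
$$
\hat\theta_I(\phi)-\tilde\theta(\phi)=o_p\big(n^{-1/2}+n^{-2/d-\beta/q}\log^2n\big).\tag{7}
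$$

The same completed data set is used for all $\phi$ and all $\beta$. The next theorem shows that the additional terms in (6) and (7) reflect a limitation of imputation itself.

**Theorem 2.** *Let $\alpha,\beta\ge0$, let $m\ge1$ be an integer, and suppose that*
$$
\varrho:=\frac2d+\Big(1+\frac1m\Big)\frac{\beta+m\alpha}{q}<\frac12 .
$$
*Let $X$ be uniform and $\pi\equiv1/2$. For every imputation rule $G$ and every positive sequence $a_n\to0$, there exist*

- *an $\alpha$-Hölder conditional density $p(y\mid x)\in[1/2,3/2]$ that is quadratic in $x$, and*
- *a $\beta$-Hölder analysis $\phi$ that is polynomial in $x$,*

*neither depending on $n$, such that $\hat\theta_G(\phi)-\theta(\phi)$ is not $O_p(a_nn^{-\varrho})$.*

These distributions satisfy [A1]–[A3] for every $\ell$. Taking $\alpha=\beta=0$ shows that, for $d\ge5$, the term $o_p(n^{-2/d})$ in (6) cannot be replaced by any faster rate. Taking $\alpha=0$ and $m$ large shows that the exponent in (7) is optimal. The choice $a_n=n^{\varrho-1/2}$ gives the following thresholds.

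**Corollary 1.** *Consider all distributions satisfying [A1]–[A3].*

*(i) A rule that is efficient for every analysis exists if and only if $d\le4$. For $d\ge5$, no rule is $\sqrt n$-consistent for every analysis.*

*(ii) Let $0<\beta\le1$. If $2/d+\beta/q>1/2$, the proposed rule is efficient for every $\beta$-Hölder analysis. If $2/d+\beta/q<1/2$, no rule is $\sqrt n$-consistent for all of them.*

Informally, the fine structure of $p$ near an observed value $y_i$ is seen only at the covariate $x_i$. A rule can reproduce this structure only by borrowing from donors, which incurs a bias of order $\sum_iW_{ji}|x_i-x_j|^2$. Signed weights can cancel this sum. With nonnegative weights it is at least the squared distance to the nearest respondent, which has order $n^{-2/d}$.

Linearization gives a variance estimator. For $A\in\mathcal A$, let $\hat m_A$ be the respondent mean of $\phi$ in $A$, and let $\hat\omega_A$ be the inverse response rate there. For each unit with $x_i\in A$, put
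$$
\hat\eta_i=\hat m_A+\delta_i\hat\omega_A\{\phi(x_i,y_i)-\hat m_A\}.
$$
By Hoeffding's inequality, $\hat m_A$ and $\hat\omega_A$ are uniformly within $o_p(1)$ of $E(\pi m_\phi\mid X\in A)/E(\pi\mid X\in A)$ and $1/E(\pi\mid X\in A)$. These bounded step functions converge in $L^2$ to $m_\phi$ and $1/\pi$ by martingale convergence. Thus $n^{-1}\sum_{i=1}^n(\hat\eta_i-\eta_i)^2=o_p(1)$, and the sample variance of the $\hat\eta_i$ is consistent for $\sigma_\phi^2$. Wald intervals are therefore valid whenever $\hat\theta_I(\phi)$ is efficient and $\sigma_\phi^2>0$.

## 4 Application

Suppose first that one item is missing. If $\phi(x,\cdot)$ has uniformly bounded variation, then $e_k(\phi)^2=O(2^{-k})$, so $\phi$ is $1/2$-regular. By (7), the completed data set is efficient for such analyses in every dimension. They include domain totals, cross moments, and probabilities $P\{Y\le g(X)\}$ for any measurable $g$.

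When a block of items is missing together, ordinary smoothness no longer protects the analyst. Efficiency for all analyses that are Lipschitz in $y$ is possible when $(d-4)(q-2)<8$ and impossible when $(d-4)(q-2)>8$. For instance, it is impossible with seven covariates and seven missing items.

The obstruction also occurs for smooth densities. Take $m=1$ and $\alpha=\beta=s$ in Theorem 2. If $d\ge5$ and $q>8sd/(d-4)$, every rule fails to be $\sqrt n$-consistent for some density and analysis that are both $s$-Hölder in $y$ and polynomial in $x$.

## 5 Discussion

KRR attains the efficiency bound for every bounded analysis in any dimension. This property can be transferred to a completed data set exactly when there are at most four covariates. The question resembles the plug-in problem of Bickel and Ritov (2003), with the added requirement that the estimate be a probability distribution retaining all observed values.

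Several questions remain. We have not decided the boundary case $2/d+\beta/q=1/2$ with $\beta>0$, and we do not claim that Theorem 2 is sharp when $\alpha>0$ or $\beta>1$. The condition $\ell>d/2+2$ and the positive lower bound on $p$ may be stronger than necessary. Finally, the tuning sequences were chosen for the proofs, and we have not studied finite-sample performance.

## Appendix

The constants $c,C>0$ do not depend on $n$ or on the analysis. For an analysis $\psi$, the norm $\|\psi\|_2$ refers to Lebesgue measure on $\mathcal X\times\mathcal Y$. By Sobolev embedding, $p$ and its first two derivatives in $x$ are bounded.

### A. Proof of Proposition 1

Partition $\mathcal X$ into cubes $U$ of side $r=1/\lfloor\{n/(C_0\log n)\}^{1/d}\rfloor$. Bounding the probability that a cube contains no eligible donor gives
$$
P(R_j\ge t\mid x_j,\delta_j=0)\le Ce^{-cnt^d},\qquad 0<t\le1/2,\tag{A.1}
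$$
where $R_j=\infty$ if it is undefined. The same bound holds conditionally on one further unit.

Let $\mathcal D_n$ be the event that every $U$ contains at least $cnr^d$ respondents and at most $Cnr^d$ units, and that all $R_j\le r$. For $C_0$ large, Chernoff's bound and (A.1) give $P(\mathcal D_n)\to1$.

Put $\|f\|_h^2=\|f\|_{L^2}^2+h^{2\ell}\|f\|_{\mathcal H}^2$. For $r\le h\le1$ and $s=0,1,2$,
$$
\sum_Ur^d\sup_U|\nabla^sf|^2\le Ch^{-2s}\|f\|_h^2,\qquad \sup_{\mathcal X}|\nabla^sf|\le Ch^{-s-d/2}\|f\|_h.\tag{A.2}
$$
The first bound combines the rescaled embedding $r^d\sup_U|g|^2\le C\sum_{t\le\ell-2}r^{2t}\|\nabla^tg\|_{L^2(U)}^2$ with the interpolation inequality $h^t\|\nabla^tf\|_{L^2}\le C\|f\|_h$ for $t\le\ell$. The second follows by using cubes of side comparable to $h$.

Summing squares over coordinates extends (A.2) and the next lemma to functions with values in any Euclidean space, with the same constants.

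**Lemma 1.** *Let $M_hg=\sum_ig(x_i)L_i^h$. On $\mathcal D_n$, for large $n$ and all $h\in[h_*,1]$:*

*(a) $n^{-1}\sum_{i=1}^n|f(x_i)|^2\le C\|f\|_h^2$ for $f\in\mathcal H$;*

*(b) $\|\sum_iz_iL_i^h\|_h^2\le Cn^{-1}\sum_i|z_i|^2$;*

*(c) $\|M_hg-g\|_h\le Ch^\ell\|g\|_{\mathcal H}$ for $g\in\mathcal H$;*

*(d) $\|L_i^h\|_h\le Cn^{-1}h^{-d/2}$.*

*Proof.* Part (a) follows from (A.2). Define
$$
[f,g]=n^{-1}\sum_if(x_i)g(x_i)+h^{2\ell}\langle f,g\rangle_{\mathcal H}.
$$
We have
$$
\|f\|_{L^2}^2\le C\sum_Ur^d\Big(\min_U|f|^2+r^2\sup_U|\nabla f|^2\Big)\le\frac Cn\sum_if(x_i)^2+C\frac{r^2}{h^2}\|f\|_h^2 .
$$
Since $r/h_*\to0$, it follows that $\|f\|_h^2\le C[f,f]$. The normal equation for $f=\sum_iz_iL_i^h$ is
$$
[f,g]=n^{-1}\sum_iz_ig(x_i)\quad\text{for all }g\in\mathcal H.\tag{A.3}
$$
Taking $g=f$ and using the Cauchy–Schwarz inequality gives (b). For $e=M_hg-g$, equation (A.3) gives $[e,e]=-h^{2\ell}\langle g,e\rangle_{\mathcal H}$, which yields (c). Finally, $[L_i^h,L_i^h]=L_i^h(x_i)/n$, and (A.2) yields (d). ∎

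We now prove the proposition. Work on $\mathcal D_n$ with $h=h_*$, and note that $nh_*^\ell\le n^{1/2-2/(d+1)}$. For an analysis $\psi$, put $g_i(y)=\sum_jL_i^h(x_j)\psi(x_j,y)$ and
$$
\mathcal N(\psi)=\sum_i\Big\{g_i(y_i)-\int g_i(y)p(y\mid x_i)\,dy\Big\}.
$$
Applying Lemma 1(a,c) to $p(y\mid\cdot)$ gives
$$
\Big|\sum_j\sum_iL_i^h(x_j)\psi(x_j,y_i)-\sum_jm_\psi(x_j)-\mathcal N(\psi)\Big|\le Cnh_*^\ell\|\psi\|_\infty.\tag{A.4}
$$
By Lemma 1(a,b), the matrix $(L_i^h(x_j))$ has bounded operator norm. Hence
$$
E\{\mathcal N(\psi)^2;\mathcal D_n\}\le Cn\|\psi\|_2^2.\tag{A.5}
$$

Let $\rho=1/\pi-1$. By (1) and (A.4), we must show that
$$
\mathcal N(\phi)-\sum_i\rho(x_i)\{\phi(x_i,y_i)-m_\phi(x_i)\}=o_p(\sqrt n).
$$
Both terms are linear in $\phi$ and satisfy the bound (A.5). By approximation in $L^2$, it suffices to treat $\phi=1_{A\times B}$ for fixed boxes $A$ and $B$. Put $w_i=\sum_j1_A(x_j)L_i^h(x_j)$ and $g=1_A\rho$. Computing the variance given the design reduces the claim to
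$$
\sum_i\{w_i-g(x_i)\}^2=o_p(n).\tag{A.6}
$$

Take any $z$ with $\sum_iz_i^2\le n$, and let $f=\sum_iz_iL_i^h$, so that $\|f\|_h\le C$. The variables $\chi_i=(1-\delta_i)1_A(x_i)-\delta_ig(x_i)$ are bounded and have mean zero given $x_i$. We have
$$
\sum_iz_i\{w_i-g(x_i)\}=\sum_{i=1}^n\chi_if(x_i)+\sum_ig(x_i)\{f(x_i)-z_i\}.
$$
In the first sum, replace $f$ on each cube $U$ by its value at the center. By (A.2), the absolute value of that sum is at most
$$
\frac{Cnr}{h}+Cr^{-d/2}\Big[\sum_U\Big\{\sum_{i=1}^n\chi_i1_U(x_i)\Big\}^2\Big]^{1/2}=o(n)+O_p(n/\sqrt{\log n}).
$$
For any fixed $g_0\in\mathcal H$, equation (A.3) bounds the second sum by
$$
Cnh^\ell\|g_0\|_{\mathcal H}+C\sqrt n\,\Big\{\sum_i(g-g_0)^2(x_i)\Big\}^{1/2}.
$$
These bounds are uniform in $z$, and $\mathcal H$ is dense in $L^2$. This proves (A.6). ∎

### B. Proof of Theorem 1

We need four more lemmas. Statements about Step 2 apply to each of its two runs. Define
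$$
T_j^0f=f(x_j)-\sum_iW_{ji}f(x_i),\qquad T_j^1f=b_j\sum_iW_{ji}f(x_i),
$$
and let $T_j$ stand for either operator. Let $\kappa_j$ count the nonrespondents, including $j$, that share a donor with $j$.

**Lemma 2.** *(a) $|T_jf|\le Cb_j\|f\|_{C^2}$, and $E(\sum_jb_j;\mathcal D_n)\le Cn^{1-2/d}$.*

*(b) $E(\kappa_j1_{\mathcal D_n}\mid x_j,\delta_j=0)\le C$.*

*(c) On $\mathcal D_n$, we have $\sum_j|T_jf|\le Cnr^2h^{-2}\|f\|_h$ for $h\in[r,1]$ and $f$ with values in any Euclidean space.*

*Proof.* The first assertion is Taylor's theorem. With $t_j=\operatorname{dist}(x_j,\partial\mathcal X)$, we have $b_j\le R_j^2+R_j1\{R_j>t_j\}$. By (A.1), the conditional mean of $b_j1_{\mathcal D_n}$ is at most $Cn^{-2/d}+Cn^{-1/d}\exp(-cnt_j^d)$. Integration over $x_j$ proves (a).

If $j$ and $j'$ share a donor, then $\max(R_j,R_{j'})\ge|x_j-x_{j'}|_\infty/2$. The mean in (b) is therefore at most $1+Cn\int\exp(-cn|x-x_j|_\infty^d)\,dx\le C$.

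For (c), let $F_U$ be the supremum of $\max_{s\le2}|\nabla^sf|$ over $U$ and its neighboring cubes. Define $F_U'$ likewise with $s\le1$. Let $x_j\in U$. If $U$ does not touch $\partial\mathcal X$, then $b_j=R_j^2$ and $|T_jf|\le Cr^2F_U$. Otherwise $|T_jf|\le CrF_U'$.

In the latter case, consider the row of $1/r$ cubes through $U$ perpendicular to a face that $U$ touches. Consecutive cubes $U',U''$ satisfy $F'_{U'}\le F'_{U''}+CrF_{U'}$. Bounding the minimum over the row by the average gives
$$
F_U'\le Cr\sum_{U'\in\text{row}}F_{U'}.
$$
Each cube occurs in at most $2d$ such rows. Hence $\sum_j|T_jf|\le Cnr^2\sum_Ur^dF_U$, and (c) follows from the Cauchy–Schwarz inequality and (A.2). ∎

Decompose the pilot error as
$$
\hat p-p=\sum_{k=1}^{\bar k}(M_{h_k}-I)D_kp+\sum_{k=1}^{\bar k}Z_k-(I-P_{\bar k})p,\tag{B.1}
$$
where $M_h$ acts on $x$ and
$$
Z_k(y\mid x)=\sum_iL_i^{h_k}(x)\{D_k(y,y_i)-D_kp(y\mid x_i)\}.
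$$

**Lemma 3.** *There are events $\mathcal E_n\subset\mathcal D_n$, determined by the data and with $P(\mathcal E_n)\to1$, on which*
$$
\sup_y\|(\hat p-P_{\bar k}p)(y\mid\cdot)\|_{C^2}\le Ch_{\bar k}^{1/2}=o(1).
$$
*For large $n$, on $\mathcal E_n$ the number $\hat\Lambda$ exists and is at most $C$.*

*Proof.* Since $\ell$ is an integer, $\ell-2-d/2\ge1/2$. By Lemma 1(c) and (A.2), the $k$th term of the first sum in (B.1) has $C^2$ norm at most $Ch_k^{1/2}$.

Let $\partial$ be any derivative of order at most two. Lemma 1(b,d) and (A.2) give
$$
\sum_i\{\partial L_i^h(x)\}^2\le Cn^{-1}h^{-d-4},\qquad|\partial L_i^h(x)|\le Cn^{-1}h^{-d-2}.
$$
Also $|D_k(y,y_i)|\le2^k$, and its conditional second moment is at most $C2^k$. Given the design, $\partial Z_k(y\mid x)$ is thus a sum of independent centered terms bounded by $Ch_k^3/\log n$, with total variance at most $Ch_k/\log n$. By Bernstein's inequality, its absolute value exceeds $C'h_k^{1/2}$ with probability at most $2n^{-cC'}$, for any $C'\ge1$.

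Choose $C'$ large and take a union bound over $k$, over the at most $n$ boxes for $y$, and over a grid in $x$ of mesh $n^{-4(\ell+2)}$. The bound extends off the grid, because $\|Z_k(y\mid\cdot)\|_{\mathcal H}\le Cn^{\ell+1}$ by Lemma 1(b) and $\mathcal H\subset C^{2,1/4}$. Summing the geometric series $\sum_kh_k^{1/2}$ proves the first claim.

On this event, $\hat p\ge c$ and $\|\hat p(y\mid\cdot)\|_{C^2}\le C$ for large $n$. With $\Lambda$ in place of $\hat\Lambda$, the absolutely continuous part of (5) has density
$$
T_j^0\hat p+\Lambda T_j^1\hat p\ge(c\Lambda-C)b_j.
$$
This is nonnegative for a large constant $\Lambda$. The atoms are also nonnegative, since $\max_jb_j\le r\to0$. ∎

Put $\gamma=1/2-2/(d+5)$, so that $2/d+\gamma>1/2$.

**Lemma 4.** *Uniformly over analyses $\psi$,*
$$
E\{|\Delta(\psi)|;\mathcal E_n\}\le C\sqrt n\,\|\psi\|_2+o(\sqrt n)\|\psi\|_\infty+n\,\epsilon_n(\psi),
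$$
*where*
$$
\epsilon_n(\psi)=\min\Big\{o(n^{-2/d})\|\psi\|_\infty,\ \ Cr^2\sum_{k=0}^{\bar k}2^{(k-\bar k)\gamma}e_k(\psi)\Big\}.
$$

*Proof.* Write $\psi_j=\psi(x_j,\cdot)$. By (A.4) and (A.5), it suffices to bound $\sum_j\{\psi_j(y_j^+)-m_\psi(x_j)\}$, since the other candidate is treated identically.

On $\mathcal E_n$, the measure $\hat Q_j$ is at most $\sum_iW_{ji}[y_i]$ plus $C$ times Lebesgue measure. The drawing error $\sum_j\{\psi_j(y_j^+)-\int\psi_j\,d\hat Q_j\}$ therefore has second moment at most $Cn\|\psi\|_2^2$ on that event. Next, (5) gives the identity
$$
\int\psi_j\,d\hat Q_j-m_\psi(x_j)=(1-\hat\Lambda b_j)H_j+\int\psi_j\,(T_j^0+\hat\Lambda T_j^1)(\hat p-p)\,dy,
$$
where
$$
H_j=\sum_iW_{ji}\Big\{\psi_j(y_i)-\int\psi_j(y)p(y\mid x_i)\,dy\Big\}.
$$
Given the design, the $H_j$ are centered, and two of them are independent unless they share a donor. Both $\sum_jH_j$ and $\sum_jb_jH_j$ thus have conditional variance at most $C\sum_j\kappa_j\int\psi_j^2\,dy$. By Lemma 2(b), this has expectation at most $Cn\|\psi\|_2^2$ on $\mathcal D_n$.

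Since $\hat\Lambda\le C$, it remains to bound $V=\sum_j\int\psi_j\,T_j(\hat p-p)\,dy$. Lemmas 2(a) and 3 give
$$
|V|\le C\|\psi\|_\infty\Big(\sum_jb_j\Big)\Big\{h_{\bar k}^{1/2}+\int\|(p-P_{\bar k}p)(y\mid\cdot)\|_{\mathcal H}\,dy\Big\}.
$$
The integral tends to zero by martingale convergence in $L^2(\mathcal Y;\mathcal H)$. This proves the first bound in $\epsilon_n(\psi)$.

For the second, insert (B.1) into $V$. Regard each term of level $k$ as a function of $x$ with values in the range of $D_k$, a finite-dimensional subspace of $L^2(\mathcal Y)$.

*Bias terms.* We have $\|D_k\psi_j\|_{L^2}\le e_{k-1}(\psi)$. By Lemmas 1(c) and 2(c), level $k$ contributes at most $Cnr^2h_k^{\ell-2}e_{k-1}(\psi)$. Moreover, $h_k^{\ell-2}\le h_k^{(d+1)/2}\le2^{(k-\bar k)\gamma}$.

*Truncation term.* Moving $I-P_{\bar k}$ onto $\psi_j$ bounds its contribution by $Ce_{\bar k}(\psi)\sum_jb_j$. This has expectation at most $Cnr^2e_{\bar k}(\psi)$ on $\mathcal D_n$.

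*Noise terms.* The contribution of $Z_k$ is $\sum_ig_i(y_i)$ centered given the design, where now $g_i=\sum_j(T_jL_i^{h_k})D_k\psi_j$. For any $z_i$ in the range of $D_k$, Lemmas 1(b) and 2(c) give
$$
\sum_i\langle g_i,z_i\rangle=\sum_j\Big\langle D_k\psi_j,\ T_j\sum_iz_iL_i^{h_k}\Big\rangle\le C\|\psi\|_\infty\sqrt n\,r^2h_k^{-2}\Big(\sum_i\|z_i\|_{L^2}^2\Big)^{1/2}.
$$
Taking $z_i=g_i$ bounds the conditional standard deviation by $C\|\psi\|_\infty\sqrt n\,r^2h_k^{-2}$. The sum over $k$ is $o(\sqrt n)\|\psi\|_\infty$, because $r/h_1\to0$. ∎

If $\psi$ is constant on the boxes of $\mathcal A\times\mathcal B$, then $e_k(\psi)=0$ for $2^k\ge J$. Since $J\le\log n$ and $2/d+\gamma>1/2$, all such $\psi$ satisfy
$$
E\{|\Delta(\psi)|;\mathcal E_n\}\le C\sqrt n\,\|\psi\|_2+o(\sqrt n)\|\psi\|_\infty.\tag{B.2}
$$

Let $Y'$ be a further draw from $p(\cdot\mid X)$, independent of $(Y,\delta)$ given $X$.

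**Lemma 5.** *For every measurable $F$ with $|F|\le1$,*
$$
E\Big[\Big|\frac1n\sum_jF(x_j,y_j^+,y_j^-)-E\{(1-\delta)F(X,Y,Y')\}\Big|;\mathcal E_n\Big]\le Cn^{-1/(3d)}.
$$

*Proof.* A draw from (5) can be generated by choosing a donor with probabilities $W_{ji}$ and then, with probability $\hat\Lambda b_j$, replacing its value by a draw from the absolutely continuous part. On $\mathcal E_n$, the expected number of replacements is $O(n^{1-2/d})$. We may therefore use the two donor values and work on $\mathcal D_n$.

Condition on the design and the chosen donors. The two donors of $j$ are distinct and lie within distance $r$ of $x_j$ in the maximum norm. The $j$th term thus has mean
$$
\iint F(x_j,y,y')p(y\mid x_j)p(y'\mid x_j)\,dy\,dy'+O(r).
$$
It is correlated with at most $C\log n$ other terms, so the sum has variance $O(n\log n)$. The sum of the displayed integrals is a sum of $n$ independent bounded functions of $(x_i,\delta_i)$. The total mean error is $O(r+\sqrt{\log n/n})$. ∎

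We now prove the theorem. The probability $\nu_\tau$ that $\delta=0$ and $(X,Y,Y')\in A\times B\times B'$ is at least $cJ^{-3}$. By Lemma 5 and (B.2),
$$
\max_\tau|N_\tau/n-\nu_\tau|=O_p(J^3n^{-1/(3d)}),\qquad\sum_{A,B}|\Delta_{AB}|=O_p(J^2\sqrt n).\tag{B.3}
$$
Hence Step 3 is feasible with probability tending to one.

Let $I_j$ indicate that $y_j^+$ is selected, and put $\zeta_j(\psi)=\psi(x_j,y_j^+)-\psi(x_j,y_j^-)$. Then
$$
\Gamma(\psi):=n\{\hat\theta_I(\psi)-\hat\theta_K(\psi)\}=\sum_j(I_j-\tfrac12)\zeta_j(\psi)-\Delta(\psi).
$$
By Proposition 1, it suffices to bound $\Gamma(\phi)$.

*Step functions.* In stratum $(A,B,B')$, the sum of $I_j-1/2$ is $\Delta_{AB}/J+O(1)$. Therefore
$$
\Gamma(1_{A\times B})=\frac1J\sum_{B'}(\Delta_{AB}-\Delta_{AB'})-\Delta_{AB}+O(J)=-\frac1J\Delta(1_{A\times\mathcal Y})+O(J).
$$
Since $\mathcal N(1_{A\times\mathcal Y})=0$, inequality (A.4) shows that this is $O(nh_*^\ell+J)$. Any fixed dyadic step function $v$ is, for large $n$, a combination of $J^2$ such indicators with bounded coefficients. Thus $\Gamma(v)=o_p(\sqrt n)$.

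*The remainder.* Let $\psi=\phi-v$, and let $\bar\zeta_\tau$ be the mean of $\zeta_j(\psi)$ in stratum $\tau$. Condition on everything except the final sampling. Then $\sum_j(I_j-\frac12)\zeta_j(\psi)$ has variance at most $\sum_j\zeta_j(\psi)^2$, which is at most $Cn\|\psi\|_2^2+o_p(n)$ by Lemma 5. Its conditional mean is
$$
\sum_\tau\{\Delta_{AB}/J+O(1)\}\bar\zeta_\tau.\tag{B.4}
$$

Define the nonrandom numbers
$$
\mu_\tau=E\{\psi(X,Y)-\psi(X,Y')\mid\delta=0,\ (X,Y,Y')\in A\times B\times B'\}.
$$
Lemma 5 and (B.3) give $\max_\tau|\bar\zeta_\tau-\mu_\tau|=O_p(J^6n^{-1/(3d)})$. Let $u_n$ be the step function equal to $J^{-1}\sum_{B'}\mu_{(A,B,B')}$ on $A\times B$. By (B.3), expression (B.4) equals $\Delta(u_n)+o_p(\sqrt n)$. We have $\|u_n\|_\infty\le2\|\psi\|_\infty$, and Jensen's inequality gives
$$
\|u_n\|_2^2\le J^{-3}\sum_\tau\mu_\tau^2\le C\sum_\tau\nu_\tau\mu_\tau^2\le C\|\psi\|_2^2.
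$$

Let $t_n\ge n^{-1/2}$ be any sequence with $\epsilon_n(\psi)=o(t_n)$. Apply (B.2) to $u_n$ and Lemma 4 to $\psi$. By Markov's inequality, for every $\varepsilon>0$,
$$
\limsup_nP\{|\Gamma(\phi)|>\varepsilon nt_n\}\le C\|\phi-v\|_2/\varepsilon.\tag{B.5}
$$
The right side can be made arbitrarily small by the choice of $v$. The sequence $t_n=n^{-1/2}+n^{-2/d}$ is admissible for every $v$, which proves (6).

If $\phi$ is $\beta$-regular, so is $\psi$. With $s=\beta/q$,
$$
\epsilon_n(\psi)=O\big(r^2\,\bar k\,2^{-\bar k\min(\gamma,s)}\big).
$$
This is $o(n^{-1/2})$ when $2/d+s>1/2$. Otherwise $s\le1/2-2/d<\gamma$, and it is
$$
O\{n^{-2/d-s}(\log n)^{1+2/d+2s}\}=o(n^{-2/d-s}\log^2n).
$$
Thus (B.5) also proves (7). ∎

### C. Proof of Theorem 2

We place a prior on $p$ and use the fact that the likelihood in a small cell is a polynomial of low degree. Polynomial duality in lower bounds appears in Lepski, Nemirovski and Spokoiny (1999). The passage to one fixed distribution follows a device used by Antos and Lugosi (1998), among others. Constants here may depend on $d,q,m,\alpha,\beta$.

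*The prior.* Choose $n_k\uparrow\infty$ and negative powers of two $w_k\le2^{-k}$ such that
$$
w_k^q\asymp n_k^{-1-1/m},\qquad2^ka_{n_k}\to0,\qquad2^{-k}n_k^{1/2-\varrho}\to\infty.
$$
For $k\ge1$, tile the slab $\mathcal Y_k=\{y:2^{-k}\le y_1<2^{1-k}\}$, of volume $2^{-k}$, by cubes $B$ of side $w_k$.

Fix smooth functions $u,v$ with compact support in $(0,1)^q$ such that
$$
|u|\le1,\quad\int u=0,\quad0\le v\le1,\quad\bar v:=\int v>0,\quad u=1\text{ on the support of }v.
$$
Let $u_B,v_B$ be their copies rescaled to $B$.

Let $\Xi$ be the linear span of $1$, the coordinates of $x$, and $|x|^2$. Let $\Pi$ be the uniform distribution on the symmetric convex body $\{\xi\in\Xi:\sup_{\mathcal X}|\xi|\le1/2\}$. Draw the $\xi_B$ independently from $\Pi$, and set
$$
p(y\mid x)=1+\sum_k\sum_{B\subset\mathcal Y_k}\sigma_ku_B(y)\xi_B(x),\qquad\sigma_k=w_k^\alpha.
$$
This is a conditional density with values in $[1/2,3/2]$. It is $\alpha$-Hölder because its smooth bumps have disjoint supports, width $w_k$ and height $O(w_k^\alpha)$. Also $P(Y\in B\mid X)=w_k^q$, so the cube containing $Y$ is independent of $X$.

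*The test function.* Fix a large $k$ and write $n=n_k$ and $\sigma=\sigma_k$. For $x\in\mathcal X$, define $\xi^x\in\Xi$ by
$$
\xi^x(x')=|x-x'|^2/d-1\in[-1,0].
$$
Let $\{F_s\}$ be an orthonormal basis in $L^2(\Pi)$ of the polynomials on $\Xi$ of degree at most $m$. Define
$$
\Phi_k(x,\xi)=\sigma^m\sum_sF_s(\xi^x/\sigma)F_s(\xi).
$$
This is a polynomial in $x$ of degree at most $2m$. It is bounded uniformly in $k$ for $x\in\mathcal X$ and $\xi$ in the support of $\Pi$. For every polynomial $F$ of degree at most $m$,
$$
\int\Phi_k(x,\xi)F(\xi)\,\Pi(d\xi)=\sigma^mF(\xi^x/\sigma).\tag{C.1}
$$

For a small constant $c_1>0$ chosen below, put $t=c_1\sigma^mn^{-2/d}$ and
$$
\psi_k(x,y)=\sum_{B\subset\mathcal Y_k}v_B(y)\{\Phi_k(x,\xi_B)-t\}.
$$
Until the last step, probabilities include the prior, and limits are taken as $k\to\infty$.

For $F(\xi)=1+\sigma\xi(x)$, the right side of (C.1) is zero. Hence $\theta(\psi_k)$ has prior mean $-t\bar v2^{-k}$. It is a sum of at most $w_k^{-q}$ independent terms of size $O(w_k^q)$, so
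$$
\theta(\psi_k)=-t\bar v2^{-k}+O_p(n^{-1/2}).\tag{C.2}
$$

*The posterior mean.* The probability that some cube in $\mathcal Y_k$ contains more than $m$ observed outcomes is at most
$$
2^{-k}w_k^{-q}(nw_k^q)^{m+1}\le C2^{-k}.
$$
Suppose that no cube does. Given the data and the random numbers used by the rule, the $\xi_B$ are independent, with likelihoods
$$
\mathcal L_B(\xi)=\prod_{i:y_i\in B}\{1+\sigma u_B(y_i)\xi(x_i)\}.
$$
Each is a polynomial of degree at most $m$, with values in $[2^{-m},2^m]$ on the support of $\Pi$. Since $u_B\le1$ and $\xi^x\le0$, identity (C.1) gives
$$
E\{\Phi_k(x,\xi_B)\mid\text{data}\}=\frac{\sigma^m\mathcal L_B(\xi^x/\sigma)}{\int\mathcal L_B\,d\Pi}\ge2^{-m}\sigma^m\prod_{i:y_i\in B}\frac{|x-x_i|^2}{d}.\tag{C.3}
$$

Call a nonrespondent $j$ *close* if there are $s\in\{1,\dots,m\}$ respondents, with outcomes in a common cube of $\mathcal Y_k$, for which
$$
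2^{-m}\prod\frac{|x_j-x_i|^2}{d}<c_1n^{-2/d}.
$$
For an empty cube, the right side of (C.3) exceeds $t$ when $k$ is large. Thus, for every $y$, the posterior mean of $\psi_k(x_j,y)$ is nonnegative if $j$ is not close, and is at least $-t$ if $j$ is close. Let $N_c$ be the number of close units, and put
$$
Z=\sum_j\int\psi_k(x_j,y)\,G_j(dy).
$$
Because every $G_j$ is a probability measure,
$$
E(Z\mid\text{data})\ge-tN_c.\tag{C.4}
$$
This is the only place where nonnegativity of the weights is used.

*Few units are close.* The expected number of sets of $s$ respondents in a common cube of $\mathcal Y_k$ is at most $2^{-k}n(nw_k^q)^{s-1}$. Their covariates are independent and uniform. For $s=1$, the defining inequality has probability at most $Cc_1^{d/2}/n$. For $s\ge2$, it has probability at most $Cn^{-1+1/(2m)}$, by Markov's inequality and the bound $\sup_xE|x-X|^{-d\{1-1/(2m)\}}<\infty$. Since $nw_k^q\asymp n^{-1/m}$,
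$$
E(N_c)\le Cn2^{-k}\{c_1^{d/2}+n^{-1/(2m)}\}.
$$
Fix $c_1$ small enough that, for large $k$, with probability at least $1/2$ no cube of $\mathcal Y_k$ has more than $m$ observed outcomes and $N_c\le n\bar v2^{-k}/8$.

*From the mean to a probability.* On this event, $Z^\circ=Z-E(Z\mid\text{data})$ is conditionally a sum of independent centered variables $Z_B$. Each is a polynomial of degree at most $m$ in $\xi_B$. Norms on this finite-dimensional space are equivalent, and the posterior density relative to $\Pi$ lies in $[4^{-m},4^m]$. Conditionally, therefore, $EZ_B^4\le C(EZ_B^2)^2$, and hence $E(Z^\circ)^4\le C\{E(Z^\circ)^2\}^2$. By Hölder's inequality,
$$
C^{-1}E(Z^\circ)^2\le(E|Z^\circ|)^2=4\{E\max(Z^\circ,0)\}^2\le4E(Z^\circ)^2\,P(Z^\circ\ge0).
$$
Thus $P(Z^\circ\ge0\mid\text{data})\ge c$, which also holds if $Z^\circ$ is degenerate. With (C.4), we obtain $Z\ge-nt\bar v2^{-k}/8$ with probability at least $c/2$.

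Let $n_0$ be the number of nonrespondents. Then
$$
n\{\hat\theta_G(\psi_k)-\theta(\psi_k)\}=\sum_i\{\psi_k(x_i,y_i)-\theta(\psi_k)\}+Z-n_0\theta(\psi_k).
$$
The first sum is $O_p(\sqrt n)$ because $\pi$ is constant, and $P(n_0\ge n/3)\to1$. Moreover $w_k^\beta t\asymp n^{-\varrho}$, so $\sqrt n\,t2^{-k}\to\infty$. By (C.2),
$$
\liminf_kP\{\hat\theta_G(\psi_k)-\theta(\psi_k)\ge t\bar v2^{-k}/8\}>0.\tag{C.5}
$$

*One distribution and one analysis.* Take fair signs $s_k$, independent of each other and of everything above, and set
$$
\phi=\sum_ks_kw_k^\beta\psi_k.
$$
This function is polynomial in $x$, and it is $\beta$-Hölder for the same reason that $p$ is $\alpha$-Hölder. Neither the data nor the rule depends on the signs. Given everything except $s_k$, at least one of its two values makes the absolute error for $\phi$ no smaller than that for $w_k^\beta\psi_k$. By (C.5), the events
$$
\Omega_k=\big\{|\hat\theta_G(\phi)-\theta(\phi)|\ge c\,2^{-k}n_k^{-\varrho}\text{ at sample size }n_k\big\}
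$$
satisfy $\liminf_kP(\Omega_k)>0$. The reverse Fatou lemma gives
$$
E\Big\{\limsup_kP(\Omega_k\mid p,\phi)\Big\}\ge\limsup_kP(\Omega_k)>0.
$$
Hence some fixed realization $(p,\phi)$ has $\limsup_kP(\Omega_k\mid p,\phi)>0$. Since $2^ka_{n_k}\to0$, its error is not $O_p(a_nn^{-\varrho})$. ∎
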